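# Optimal Regret Exponents for Reinforcement Learning with Low V-Type Bellman Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Problems of low V-type Bellman eluder dimension can be solved to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2})$ episodes. The known algorithms take uniformly random actions, however, and guarantee only $\widetilde O(T^{2/3})$ regret once those actions are charged. Jin, Liu and Miryoosefi (2021) asked whether $\sqrt T$ regret is possible. We show that it is, in each of their settings. Our algorithm, SPLICE, explores by switching to a surviving hypothesis in the middle of an episode, and screens these switches before using them at scale. We also determine how much switching the structural assumption must cover. If the dimension is bounded only for roll-in policies with at most $k$ switches, the optimal exponent of $T$ is exactly $2^{k+1}/(2^{k+2}-1)$. In particular, $T^{2/3}$ is unavoidable under Bellman rank or witness rank one when the rank covers only unswitched roll-ins.

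## 1 Introduction

Sample-efficient reinforcement learning with general function approximation rests on structural measures such as Bellman rank [10], witness rank [16], bilinear rank [4] and Bellman eluder (BE) dimension [11]. A *Q-type* measure evaluates a hypothesis on the states and actions of a roll-in policy, so on-policy data suffice to estimate its error. A *V-type* measure takes only the states from the roll-in, and lets the hypothesis choose the action. The V-type form covers rich observations and unknown representations, but it requires data on actions that the roll-in does not take.

The usual solution is to insert a uniformly random action, which can cost a constant amount of reward per episode. Exploring for $\epsilon^{-2}$ episodes and then committing gives regret $\epsilon^{-2}+\epsilon T$, or $T^{2/3}$ after tuning. Dong et al. [3] obtained $\sqrt T$ regret under low Bellman rank. Jin, Liu and Miryoosefi [11] proved only sample complexity bounds for the more general V-type BE dimension, and posed $\sqrt T$ regret as an open problem.

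In this paper, we solve that problem and identify the property that governs the rate. Write
$$
\alpha_k=\frac{2^{k+1}}{2^{k+2}-1},\qquad \alpha_0=\tfrac23,\quad \alpha_1=\tfrac47,\quad \alpha_2=\tfrac8{15},\ \dots
$$
Our contributions are as follows.

- We prove $\widetilde O(\sqrt T)$ regret in all the V-type settings of [11]: for roll-in distributions under realizability alone, and for roll-in distributions or point masses under completeness. For low Bellman rank, our bound also improves that of [3].
- We prove $\widetilde O(T^{\alpha_k})$ regret when the dimension is bounded only for roll-ins that change hypothesis at most $k$ times.
- We prove a matching lower bound for every $k$. It holds with three actions, dimension one, completeness and a known model class.

**Table 1.** Regret bounds, omitting logarithmic factors other than $\lambda$, the log-cardinality of the function classes. The first two rows are sample complexity bounds converted by committing.

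| Meaning of $d$ | Method | Completeness | Regret |
|---|---|---|---|
| BE dimension, roll-ins | V-type OLIVE [11] | No | $(AH^3d^2\lambda)^{1/3}T^{2/3}$ |
| BE dimension, roll-ins or points | V-type GOLF [11] | Yes | $(AH^3d\lambda)^{1/3}T^{2/3}$ |
| Bellman rank | AVE [3] | No | $\sqrt{AH^4d^2\lambda^3T}$ |
| BE dimension, roll-ins | **SPLICE** | No | $\sqrt{AH^3d(d+\lambda)T}$ |
| BE dimension, roll-ins | **SPLICE** | Yes | $\sqrt{AH^3d\lambda T}$ |
| BE dimension, points | **SPLICE** | Yes | $\sqrt{AH^3d^2\lambda T}$ |

**Remark on switching.** In [11] the hypothesis class is a product over steps, so a policy that changes hypothesis mid-episode is again a greedy policy of the class. Table 1 follows this convention. Bellman rank and witness rank were originally defined for arbitrary classes [10, 16], which corresponds to $k=0$. Our results show that the two conventions have different minimax rates. AVE rolls in with concatenated hypotheses, and we read its rank condition as covering them.

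### 1.1 Related Work

**Regret with general function approximation.** We use the optimistic elimination scheme of OLIVE [10], pooled error constraints as in [4], and the least-squares test of GOLF [11]. The BE dimension extends the eluder dimension of [15]. Square-root regret is also known under coverability and completeness [17], a different structural condition. For bilinear classes that need a separate estimation policy, the regret bounds of [6] are slower than $\sqrt T$. Huang and Cheng [9] show that the product of rank, number of actions and log class size is unavoidable in the sample complexity of low-rank MDPs.

The closest work is AVE [3]. It already replaces uniform actions by the low-variance mixtures of Dudík et al. [5], removes hypotheses with low predicted value, and recurses on concatenations that perform badly. We keep this architecture. The analysis of AVE uses the linear structure of Bellman rank. Our additions are a random screen, a rule that squares the normalized error scale at each switch, and counting arguments that need only eluder dimension.

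**Related techniques.** The screen allocates samples across scales in the manner of Levin [12], and the mixture is computed by multiplicative weights [7]. Lemma B.3 is related to the $\ell_1$ eluder argument of [13]. The exponents $\alpha_k$ and the squaring schedule are familiar from batched and low-switching bandits [1, 8, 14]. There they reflect a restriction on the learner, whereas our learner is unrestricted. Costly revealing actions also underlie the $T^{2/3}$ lower bound for revealing POMDPs [2].

## 2 Background

We consider an episodic MDP with horizon $H$, a measurable state space, $A$ actions and a fixed initial state $s_1$. Rewards $r_h\in[0,1]$ may be random, and $\sum_h r_h\le1$ almost surely. Let $J(\pi)$ be the expected return of $\pi$, let $J^\star$ be its maximum, and let $Q^\star$ be the optimal action-value function. If $\pi^t$ is the possibly randomized policy executed in episode $t$, then
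$$
\mathrm{Reg}(T)=\sum_{t=1}^T\bigl(J^\star-J(\pi^t)\bigr).
$$
Every episode is charged. We assume $T\ge4$.

**Hypotheses and Bellman errors.** The learner has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ of $[0,1]$-valued state-action functions, with $f_{H+1}=0$. Let $v_{f,h}(s)=\max_af_h(s,a)$. Let $\pi_f$ be the greedy policy, with ties broken by a fixed order of the actions. Define
$$
(\mathcal T_hf_{h+1})(s,a)=\mathbb E[r_h+v_{f,h+1}(s_{h+1})\mid s_h=s,a_h=a],
$$
$$
e_{f,h}(s)=(f_h-\mathcal T_hf_{h+1})(s,\pi_{f,h}(s)),\qquad \mathcal E_h(\pi,f)=\mathbb E^\pi[e_{f,h}(s_h)].
$$
The observed residual is $\xi_{f,h}=v_{f,h}(s_h)-r_h-v_{f,h+1}(s_{h+1})\in[-2,1]$.

The policy $\pi\circ_hf$ follows $\pi$ before step $h$ and $\pi_f$ from step $h$ on. Its return as predicted by $f$ is
$$
W_h(\pi,f)=\mathbb E^\pi\Bigl[\sum_{l<h}r_l+v_{f,h}(s_h)\Bigr].
$$
Telescoping the residuals gives
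$$
W_h(\pi,f)-J(\pi\circ_hf)=\sum_{l\ge h}\mathcal E_l(\pi\circ_hf,f).\tag{1}
$$

**Definition 2.1 (Distributional eluder dimension [11]).** Distributions $\rho_1,\dots,\rho_K$ form a *$\tau$-independent sequence* for a function class $\mathcal H$ if for each $i$ some $e\in\mathcal H$ satisfies
$$
\sum_{j<i}(\mathbb E_{\rho_j}e)^2\le\tau^2,\qquad|\mathbb E_{\rho_i}e|>\tau.
$$
For a family $\mathcal D$ of distributions, $\dim(\mathcal H,\mathcal D,\epsilon)$ is the greatest length of a sequence in $\mathcal D$ that is $\tau$-independent for some $\tau\ge\epsilon$.

**Definition 2.2 (V-type dimensions).** Let $\Pi_k$ be the set of policies $(\pi_{f^1,1},\dots,\pi_{f^H,H})$ with $f^1,\dots,f^H\in\mathcal F$ and $f^h\ne f^{h+1}$ for at most $k$ indices $h$. Let $\mathcal D_{k,h}$ be the set of laws of $s_h$ under these policies. Set
$$
d_k=\max_h\ \dim\Bigl(\{e_{f,h}:f\in\mathcal F\},\ \mathcal D_{k,h},\ \tfrac1{4H\sqrt T}\Bigr).
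$$
Define $d_{\rm pt}$ in the same way, with all point masses on states in place of $\mathcal D_{k,h}$.

The two V-type BE dimensions of [11] are $d_0$ and $d_{\rm pt}$. For a product class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, as assumed there, $\Pi_k=\Pi_0$ and hence $d_k=d_0$ for all $k$.

**Function approximation.** Let $\omega=1/(16HT)$.

**Assumption 2.3 (Realizability).** Some $f^\star\in\mathcal F$ has $\|f_h^\star-Q_h^\star\|_\infty\le\omega$ for all $h$.

**Assumption 2.4 (Generalized completeness).** The learner has finite classes $\mathcal G_h$ of $[0,2]$-valued functions. For every $f\in\mathcal F$ and $h$, some $\psi\in\mathcal G_h$ has $\|\psi-\mathcal T_hf_{h+1}\|_\infty\le\omega$.

**Remark 2.5.** The slack $\omega$ accommodates infinite classes. If such classes satisfy the assumptions exactly, replace them by $\omega$-nets drawn from the classes themselves. This increases no dimension, and cardinalities become covering numbers.

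## 3 Square-Root Regret via Screened Probing

Suppose a roll-in $\pi$ exposes a Bellman error at step $h$. To test the other hypotheses there, we would like to execute $\pi\circ_hg$ for a random surviving $g$. We can first ensure that every such $g$ *predicts* a good return for this policy. If the predictions are roughly right, the test is cheap. If one is badly wrong, then (1) supplies a new roll-in with a much larger Bellman error, which takes fewer episodes to resolve.

An error at scale $\Delta$ needs about $\Delta^{-2}$ episodes. With a regret budget $B$, we can therefore tolerate a loss of $B\Delta^2$ per episode. We move to a new roll-in only when this tolerance is exceeded, so each switch at least squares $B\Delta$.

### 3.1 The SPLICE Algorithm

SPLICE (**S**creened **P**robing with **Li**mited **C**oncatenation and **E**limination) takes $T$, a confidence level $\delta\in(0,1)$, and integers $k\ge0$ and $d\ge1$. Put
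$$
L=\lceil\log_2(8H\sqrt T)\rceil,\qquad\iota=\ln(12HLT/\delta),\qquad\beta=\iota+\ln(|\mathcal F|G).
$$
Here $G=1$ in Case I below, and $G=\max_h|\mathcal G_h|$ otherwise.

| Case | Assumptions | Dimension bound | $D$ | $\Lambda$ |
|---|---|---|---|---|
| I | 2.3 | $d_k\le d$ | $d$ | $d+\beta$ |
| II | 2.3, 2.4 | $d_k\le d$ | $d$ | $\beta$ |
| III | 2.3, 2.4 | $d_{\rm pt}\le d$ | $2Ld$ | $16L^2D\beta$ |

Let $n_0=\lceil2^{14}AH^2\Lambda\rceil$, $N=DHn_0$ and $m=2^{k+1}$. Our bound is trivial if $N>T$, so assume $N\le T$. Define:

- $\epsilon$, the least integer power of two that is at least $(N/T)^{1-\alpha_k}$;
- $u$, the least integer power of two that is at least $\max\{16,\epsilon^{-1/(m-1)}\}$;
- $B=u/\epsilon$.

Note that $T^{-1/2}\le\epsilon\le1$.

The algorithm keeps a set $\mathcal V$ of surviving hypotheses and an optimistic value $U$. Every batch uses fresh episodes, and the algorithm halts after $T$ episodes. If $\mathcal V$ becomes empty, it plays arbitrarily.

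**Subroutine Test$(\pi,\gamma)$.** For $\Delta=1,\frac12,\frac14,\dots,\gamma$, run $\pi$ for $\lceil\iota/\Delta^2\rceil$ episodes and compute the mean return $\widehat J$. If $U-\widehat J\ge3\Delta$, stop and return $\Delta$. If this never happens, return *pass*.

**Algorithm 1 (SPLICE).** Start with $\mathcal V=\mathcal F$ and repeat the following round.

1. **Optimism.** Choose $f\in\arg\max_{g\in\mathcal V}v_{g,1}(s_1)$. Set $U=v_{f,1}(s_1)$, $\pi=\pi_f$ and $h_0=1$. If Test$(\pi,\epsilon)$ passes, play $\pi$ in all remaining episodes. Otherwise let $\Delta$ be its output.

2. **Locate and filter.** Set
$$
n=n_0/\Delta^2,\qquad\tau=\Delta/(2H),\qquad\mu=\Delta/2,\qquad\Gamma=B\Delta^2.
$$
Run $\pi$ for $n$ episodes. Let $h\ge h_0$ maximize the empirical mean of $\xi_{f,h}$. Remove from $\mathcal V$ every $g$ whose empirical estimate of $W_h(\pi,g)$ is below $U-10\Delta$.

3. **Design.** For a distribution $p$ on $\mathcal V$, write
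$$
q_p(a\mid s)=(1-\mu)\,p\{g:\pi_{g,h}(s)=a\}+\mu/A.
$$
Run $\pi$ for $n$ episodes, and let $z_1,\dots,z_n$ be the states at step $h$. Starting from the uniform distribution $p_1$ on $\mathcal V$, set
$$
x_t(g)=\frac{\mu}{A\,q_{p_t}(\pi_{g,h}(z_t)\mid z_t)},\qquad p_{t+1}(g)\propto p_t(g)(1+x_t(g)).
$$
Let $p=\frac1n\sum_{t\le n}p_t$.

4. **Screen.** Skip this step if $\Gamma\ge1$. Otherwise, for each level $\gamma=1,\frac12,\dots,\Gamma$, draw $\lceil\gamma\iota/\Gamma\rceil$ hypotheses independently from $p$, and call Test$(\pi\circ_hg,\gamma)$ on each draw $g$. As soon as a call returns a number $\Delta'$, replace $(\pi,f,h_0,\Delta)$ by $(\pi\circ_hg,g,h,\Delta')$ and go to Step 2.

5. **Probe.** For $n$ episodes, draw $g\sim p$ afresh and follow $\pi\circ_hg$, except that with probability $\mu$ the action at step $h$ is uniform. Call this batch a *probe with label $(h,\Delta)$*.

6. **Eliminate.** Number the probes with this label so far as $j=1,\dots,K$, with action distributions $q_j$.
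   - In Case I, let $\widehat{\mathcal E}^j(g)$ be the mean over probe $j$ of $\mathbf 1\{a_h=\pi_{g,h}(s_h)\}\,\xi_{g,h}/q_j(a_h\mid s_h)$. Keep $g\in\mathcal V$ if and only if
   $$
   \sum_{j\le K}\widehat{\mathcal E}^j(g)^2\le\tau^2/4.\tag{2}
   $$
   - In Cases II and III, let $\mathcal L_g(\psi)$ be the sum of $(\psi(s_h,a_h)-r_h-v_{g,h+1}(s_{h+1}))^2$ over all episodes of these probes. Keep $g\in\mathcal V$ if and only if
   $$
   \mathcal L_g(g_h)-\min_{\psi\in\mathcal G_h}\mathcal L_g(\psi)\le66\beta.\tag{3}
   $$

### 3.2 Regret Guarantees

**Theorem 3.1 (Regret with $k$ switches).** In each of Cases I–III, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Reg}(T)\le500\,L^2\iota\,N^{1-\alpha_k}T^{\alpha_k}.
$$

Appendices A–C contain the proof. It shows that every probed roll-in lies in $\Pi_k$, that each label receives at most $D$ probes, and that each round costs $\widetilde O(Bn_0)$.

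**Corollary 3.2 (Square-root regret).** Take $k=\lceil\log_2\log_2T\rceil$. Each of the following bounds holds with probability at least $1-\delta$.

- Let $\mathcal F$ be a product class with $d_0\le d$. Under Assumption 2.3,
$$
\mathrm{Reg}(T)=\widetilde O\Bigl(\sqrt{AH^3d\,(d+\beta)\,T}\Bigr).
$$
If Assumption 2.4 also holds, then $\mathrm{Reg}(T)=\widetilde O(\sqrt{AH^3d\beta T})$.
- Let $\mathcal F$ be any class with $d_{\rm pt}\le d$. Under Assumptions 2.3 and 2.4,
$$
\mathrm{Reg}(T)=\widetilde O\Bigl(d\sqrt{AH^3\beta T}\Bigr).
$$

Here $\widetilde O$ hides only powers of $L$ and $\iota$. This answers the question of [11].

## 4 Matching Lower Bounds via Nested Gates

We now show that the exponent in Theorem 3.1 is exact. The hard instances have $k+2$ levels. Gathering information at one level forces the learner into the next, where ignorance is more expensive. The last level offers no such information, but roll-ins with $k$ switches never reach it.

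### 4.1 The Hard Family

Fix $k\ge0$ and $T\ge16(k+1)^2$. Let $\ell=\lceil\log_2(4T)\rceil$, $m=2^{k+1}$ and $R=T^{\alpha_k}$, and define
$$
\eta_j=\tfrac14R^{\,2^j/m-1},\qquad j=0,\dots,k+1.
$$
Since $1/\alpha_k=2-1/m$, these numbers satisfy
$$
\eta_0\le\dots\le\eta_{k+1}=\tfrac14,\qquad4\eta_j^2=\eta_{j+1}/R,\qquad T\eta_0=R/4.\tag{4}
$$
Define offsets by $o_{k+1}=0$ and $o_j=o_{j+1}+\frac12+\frac12\eta_j+\eta_{j+1}$.

There is one MDP $M_\theta$ for each key $\theta\in\{0,1\}^\ell$, with actions $\{0,1,\mathsf{exit}\}$. It has levels $j=0,\dots,k+1$, each lasting $\ell+1$ steps. During the first $\ell$ steps of a level, the learner writes a word $w\in\{0,1\}^\ell$ one bit at a time. The state records the level and the prefix, rewards are zero, and $\mathsf{exit}$ writes $0$.

The learner then reaches a *gate* $(j,w,x)$, where $x\in\{0,1\}^\ell$ is fresh and uniform. It has two options.

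- **Exit.** The action $\mathsf{exit}$ pays $o_j+\mathrm{Ber}(\frac12+\eta_j\mathbf 1\{w=\theta\})$ and leads to an absorbing state with zero reward.
- **Cross.** For $j\le k$, the action $b\in\{0,1\}$ pays $\mathrm{Ber}(\frac12+\eta_j(-1)^{b+\langle x,\theta\rangle})$ and leads to the start of level $j+1$.

At level $k+1$, every gate action is an exit. Since $o_j\le k+1-j$, the total reward is at most $k+2$. We divide all rewards by $k+2$.

Let $f^\theta$ be the optimal action-value function of $M_\theta$, and let $\mathcal F=\{f^\theta\}$. Let $\mathcal G_h$ consist of the backups of all $f^\theta_{h+1}$ under all models of the family. Both assumptions then hold exactly in every model, with
$$
A=3,\qquad H=(k+2)(\ell+1),\qquad|\mathcal F|\le8T,\qquad|\mathcal G_h|\le64T^2.
$$

### 4.2 Lower-Bound Guarantees

**Theorem 4.1 (Lower bound with $k$ switches).** In every model of this family, $d_k\le1$, and each matrix $(\mathcal E_h(\pi,f))_{\pi\in\Pi_k,f\in\mathcal F}$ has rank at most one. Yet for every algorithm, even one that knows the family, some $M_\theta$ has
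$$
\mathbb E[\mathrm{Reg}(T)]\ge\frac{T^{\alpha_k}}{64(k+2)}.
$$

The proof is in Appendix D. Call a factor *polynomial* if it is bounded by a fixed polynomial in $A$, $H$, the dimension, the log-cardinalities and $\log T$.

**Corollary 4.2 (Optimal exponents).**

- For fixed $k$, the least exponent of $T$ attainable under bounded $d_k$ with a polynomial factor is $\alpha_k$, with or without completeness. In particular, no exponent below $2/3$ is attainable for arbitrary classes of V-type Bellman rank one or witness rank one.
- For $\sqrt T$ regret with a polynomial factor, a bound on $d_k$ with $k=\lceil\log_2\log_2T\rceil$ is sufficient, and $k\ge(1-o(1))\log_2\log_2T$ is necessary.

## 5 Conclusion

Low V-type BE dimension permits $\sqrt T$ regret in the settings of [11]. For roll-in distributions, this depends on the dimension covering policies that switch between hypotheses. If it covers only $k$ switches, the optimal exponent is $\alpha_k$.

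**Limitations.** Like OLIVE, GOLF and AVE, our algorithm is not computationally efficient. It needs $T$ and an upper bound on the dimension. We do not claim that the dependence on $H$ is optimal. For point masses our regret is linear in $d$, and we do not know whether $\sqrt d$ is attainable.

## Appendix Roadmap

Appendix A constructs a good event of probability at least $1-\delta$. On that event, Appendix B bounds the numbers of switches and probes, and Appendix C sums the regret. Appendix D proves the lower bound.

## A Notation and Concentration

Every scale $\Delta$ used by the algorithm is a power of two in $[\epsilon,1]$, because $\Gamma\ge u\Delta\ge16\Delta$. Hence there are at most $L$ scales and $HL$ labels, and $\tau\ge1/(2H\sqrt T)$. We also have
$$
n\ge2^{12}A\Lambda/\tau^2,\qquad\mu n\ge\beta,\qquad\Lambda\ge\beta.
$$
Assumption 2.3 gives $\|f_h^\star-\mathcal T_hf_{h+1}^\star\|_\infty\le2\omega$.

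Let $\rho$ be the law of $s_h$ under the current roll-in $\pi$. Given the past, the episodes of a probe are independent, with $s_h\sim\rho$ and $a_h\sim q_p(\cdot\mid s_h)$. We say that the design, or the probe that uses it, *covers* $g$ if
$$
\mathbb E_{s\sim\rho}\bigl[1/q_p(\pi_{g,h}(s)\mid s)\bigr]\le8A.
$$
For a fixed label, $\rho_j$ denotes the state law of its $j$th probe.

**Lemma A.1 (Low-variance design).** Given the past, with probability at least $1-e^{-\iota}$, the output of Step 3 covers every $g\in\mathcal V$.

*Proof.* We have $x_t(g)\in[0,1]$. Grouping hypotheses by their action at $z_t$ gives $\sum_gp_t(g)x_t(g)\le\mu/(1-\mu)\le2\mu$. The total unnormalized weight therefore grows by a factor of at most $1+2\mu$ per step, so for every $g$,
$$
\prod_t(1+x_t(g))\le|\mathcal F|e^{2\mu n}.
$$
Let $\bar x_t(g)$ be the mean of $x_t(g)$ given $z_1,\dots,z_{t-1}$. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the variable $\exp(\frac12\sum_t\bar x_t(g))/\prod_t(1+x_t(g))$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ every $g\in\mathcal V$ satisfies
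$$
\tfrac12\sum_t\bar x_t(g)\le\beta+\ln|\mathcal F|+2\mu n\le4\mu n.
$$
Equivalently, $\frac1n\sum_t\mathbb E_\rho[1/q_{p_t}(\pi_{g,h}(s)\mid s)]\le8A$. The map $p\mapsto1/q_p(a\mid s)$ is convex, which proves the claim. ∎

**Lemma A.2 (Pooled importance weighting).** In Case I, fix a label. With probability at least $1-e^{-\iota}$, for every $K\le d$ and every $g$ covered by the first $K$ completed probes with this label,
$$
\sum_{j\le K}\bigl(\widehat{\mathcal E}^j(g)-\mathbb E_{\rho_j}e_{g,h}\bigr)^2\le\tau^2/16.
$$

*Proof.* Fix $g$, and let $Z_j$ be the $j$th difference. If probe $j$ covers $g$, its summands are unbiased, have variance at most $32A$, and lie within $4A/\mu$ of their mean. Bernstein's inequality gives, conditionally on the past,
$$
\Pr(|Z_j|\ge z)\le2\exp\bigl(-nz^2/(67A)\bigr)\qquad(0\le z\le\mu).
$$
Put $Y_j=\frac n{67A}\min\{Z_j^2,\mu^2\}$ if probe $j$ covers $g$, and $Y_j=0$ otherwise. Coverage is determined before the probe starts. Thus, conditionally on the past, $\Pr(Y_j\ge y)\le2e^{-y}$, and so $\mathbb Ee^{Y_j/2}\le3$.

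Apply Ville's inequality to the supermartingale $3^{-K}\exp(\frac12\sum_{j\le K}Y_j)$, and take a union bound over $g$. With probability at least $1-e^{-\iota}$, we get $\sum_{j\le K}Y_j\le2\beta+2K\ln3\le3\Lambda$ for all $K\le d$. Hence
$$
\sum_{j\le K}\min\{Z_j^2,\mu^2\}\le201A\Lambda/n\le\tau^2/16.
$$
Since $\tau^2/16<\mu^2$, no term is truncated. ∎

**Lemma A.3 (Pooled least squares).** In Cases II and III, fix a label. With probability at least $1-4e^{-\iota}$, the following holds after every number $K$ of completed probes with this label. The hypothesis $f^\star$ satisfies (3). Moreover, every $g$ that satisfies (3) and is covered by these probes has
$$
\sum_{j\le K}\bigl(\mathbb E_{\rho_j}|e_{g,h}|\bigr)^2\le\tau^2\beta/\Lambda.
$$

*Proof.* Fix $g\in\mathcal F$ and $\psi\in\mathcal G_h\cup\{g_h\}$. Write $b=\mathcal T_hg_{h+1}$ and
$$
S_g(\psi)=n\sum_{j\le K}\mathbb E_{s\sim\rho_j,\,a\sim q_j}(\psi-b)^2.
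$$
Let $X$ be the contribution of one episode to $\mathcal L_g(\psi)-\mathcal L_g(b)$. Its conditional mean is $\sigma^2=\mathbb E(\psi-b)^2$. Also $|X|\le4$ and $\mathbb EX^2\le16\sigma^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb Ee^{X/32}\le e^{3\sigma^2/64},\qquad\mathbb Ee^{-X/32}\le e^{-\sigma^2/64}.
$$
Apply Ville's inequality and a union bound over at most $2|\mathcal F|G$ pairs. With probability at least $1-4e^{-\iota}$, for all pairs and all $K$,
$$
\tfrac12S_g(\psi)-32\beta\le\mathcal L_g(\psi)-\mathcal L_g(b)\le\tfrac32S_g(\psi)+32\beta.
$$

Since $S_{f^\star}(f_h^\star)\le4\omega^2T\le1$, the left side of (3) at $f^\star$ is at most $\frac32+64\beta\le66\beta$.

Now let $g$ satisfy (3). Assumption 2.4 supplies $\psi\in\mathcal G_h$ with $S_g(\psi)\le1$. Hence $\frac12S_g(g_h)\le66\beta+64\beta+\frac32$, and $S_g(g_h)\le264\beta$. By Cauchy–Schwarz and coverage,
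$$
\bigl(\mathbb E_{\rho_j}|e_{g,h}|\bigr)^2\le8A\,\mathbb E_{\rho_j}\bigl[q_j(\pi_{g,h}(s)\mid s)\,e_{g,h}(s)^2\bigr].
$$
The sum over $j$ is at most $8AS_g(g_h)/n\le2112A\beta/n\le\tau^2\beta/\Lambda$. ∎

Within a round, define the *shortfall* $\mathrm{sh}(\pi)=U-J(\pi)$. It is at most one.

**Lemma A.4 (Good event).** With probability at least $1-\delta$, the conclusion of Lemma A.2 or A.3, according to the case, holds for every label, and all of the following hold.

- **(G1)** Every completed batch of Test at scale $\Delta$ has $|\widehat J-J(\pi)|\le\Delta$.
- **(G2)** In every completed Step 2, the empirical mean of $\xi_{f,l}$ is within $\Delta/(5H)$ of $\mathcal E_l(\pi,f)$ for all $l\ge h_0$. The estimate of $W_l(\pi,g)$ is accurate to $\Delta$ for all $l$ and all $g\in\mathcal F$.
- **(G3)** Every design covers all hypotheses in $\mathcal V$ at that time.
- **(G4)** At every screening level $\gamma$ with $p\{g:\mathrm{sh}(\pi\circ_hg)\ge4\gamma\}>\Gamma/\gamma$, at least one draw falls in this set.

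*Proof.* By construction, $\pi$ agrees with $\pi_f$ from step $h_0$ on, so the estimates in (G2) are unbiased. Condition on the past at the start of each batch or screening level. By Hoeffding's inequality, an instance of (G1) fails with probability at most $2e^{-\iota}$, and an instance of (G2) with probability at most $2H(1+|\mathcal F|)e^{-\beta}\le4He^{-\iota}$. Lemma A.1 handles (G3). An instance of (G4) fails with probability at most $(1-\Gamma/\gamma)^{\gamma\iota/\Gamma}\le e^{-\iota}$.

At most $T$ batches and $T$ screening levels are started. The total failure probability is thus at most $(8HT+4HL)e^{-\iota}\le\delta$. ∎

## B Counting Switches and Probes

We work on the good event throughout Appendices B and C.

**Lemma B.1 (Testing a policy).** If Test$(\pi,\gamma)$ returns $\Delta$, then $2\Delta\le\mathrm{sh}(\pi)\le8\Delta$. If it passes, then $\mathrm{sh}(\pi)<4\gamma$. The total shortfall of its episodes is at most $32\iota/\gamma$.

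*Proof.* By (G1), stopping at scale $\Delta$ implies $\mathrm{sh}(\pi)\ge2\Delta$, and not stopping implies $\mathrm{sh}(\pi)<4\Delta$. So $\mathrm{sh}(\pi)\le8\Delta$ whenever scale $\Delta$ is started; this is trivial for $\Delta=1$. That batch has total shortfall at most $(2\iota/\Delta^2)(8\Delta)$. Sum over the scales $\Delta\ge\gamma$. ∎

Call the tuple $(\pi,f,h_0,\Delta)$ on entry to Step 2 a *node*. Its *depth* is the number of earlier nodes in the same round.

**Lemma B.2 (Node invariants).** Every node has depth at most $k$ and satisfies
$$
\pi\in\Pi_k,\qquad\mathrm{sh}(\pi)\le8\Delta,\qquad\sum_{l\ge h_0}\mathcal E_l(\pi,f)\ge\Delta.
$$
The step $h$ chosen at the node has $\mathcal E_h(\pi,f)>\tau$, and Step 2 does not remove $f^\star$.

*Proof.* The shortfall bound follows from Lemma B.1.

At depth zero, $W_1(\pi,f)=U$. By (1), the sum of errors equals $\mathrm{sh}(\pi)\ge2\Delta$. Next suppose that the screen moves from a node at scale $\Delta$ to $(\pi\circ_hg,g,h,\Delta')$. Then $\Delta'\ge\Gamma\ge16\Delta$. Since $g$ survived the filter, (G2) gives $W_h(\pi,g)\ge U-11\Delta$. By (1) and Lemma B.1,
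$$
\sum_{l\ge h}\mathcal E_l(\pi\circ_hg,g)\ge\mathrm{sh}(\pi\circ_hg)-11\Delta\ge2\Delta'-11\Delta\ge\Delta'.
$$
Thus at every node some $l\ge h_0$ has error at least $\Delta/H$. By (G2), the chosen step has error at least $3\Delta/(5H)>\tau$.

Each move adds at most one switch and satisfies $B\Delta'\ge(B\Delta)^2$. A node of depth $j$ therefore has $\pi\in\Pi_j$ and $B\Delta\ge u^{2^j}$. At depth $k$,
$$
\Gamma=(B\Delta)^2/B\ge u^m/B=u^{m-1}\epsilon\ge1,
$$
so the screen is skipped and no deeper node is created.

Finally, the optimal value function dominates that of $\pi$, so $W_h(\pi,f^\star)\ge J(\pi)-\omega\ge U-9\Delta$. By (G2), $f^\star$ passes the filter. ∎

The next lemma turns a bound for point masses into a bound for arbitrary roll-ins.

**Lemma B.3 (From points to distributions).** Let $\mathcal H$ consist of functions bounded by $2$ in absolute value, with dimension at most $d$ for point masses at scale $\tau/2$. Let $L\ge\log_2(4/\tau)$ be a positive integer. Suppose that distributions $\rho_i$ and functions $e_i\in\mathcal H$ satisfy, for all $i\le K$,
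$$
\mathbb E_{\rho_i}|e_i|>\tau,\qquad\sum_{j<i}\mathbb E_{\rho_j}|e_i|\le\frac{\tau}{4L}.
$$
Then $K\le2Ld$.

*Proof.* Let $t_a=2^a\tau/2$. Since $t_L\ge2$, we have pointwise
$$
|e_i|\le\tau/2+\sum_{a=0}^{L-1}t_a\mathbf 1\{|e_i|>t_a\}.
$$
So each $i$ has a threshold $t\in\{t_0,\dots,t_{L-1}\}$ with $\rho_i(|e_i|>t)\ge\tau/(2Lt)$. A single threshold $t$ serves a set $I$ of at least $K/L$ indices.

For each $i\in I$, draw $z_i$ from $\rho_i$ conditioned on $|e_i|>t$. Then
$$
\mathbb E\sum_{j\in I,\,j<i}|e_i(z_j)|\le\frac{2Lt}{\tau}\cdot\frac{\tau}{4L}=\frac t2.
$$
By Markov's inequality, this sum is at most $t$ with probability at least $1/2$. Hence in some realization it is at most $t$ for at least half of the indices in $I$. Because the $\ell_2$ norm is at most the $\ell_1$ norm, the point masses at those $z_i$ form a $t$-independent sequence. As $t\ge\tau/2$, we obtain $K/(2L)\le d$. ∎

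**Lemma B.4 (Number of probes).** The hypothesis $f^\star$ is never removed, and at most $D$ probes are started with any one label.

*Proof.* We prove both claims by induction over time.

Step 2 keeps $f^\star$ by Lemma B.2. In Cases II and III, Step 6 keeps it by Lemma A.3. In Case I, (G3) and Lemma A.2 show that after $K\le D$ probes with a label,
$$
\Bigl(\sum_{j\le K}\widehat{\mathcal E}^j(f^\star)^2\Bigr)^{1/2}\le\tau/4+2\omega\sqrt T\le\tau/2.
$$
So $f^\star$ satisfies (2).

Suppose now that a $(D+1)$st probe with label $(h,\Delta)$ is started. For $i\le D+1$, let $f^{(i)}$ be the hypothesis at the node of the $i$th probe, and put $e_i=e_{f^{(i)},h}$. Lemma B.2 gives $\rho_i\in\mathcal D_{k,h}$ and $\mathbb E_{\rho_i}e_i>\tau$.

A round contains at most one probe, and $f^{(i)}$ belonged to $\mathcal V$ at the start of its round. It therefore survived all earlier eliminations and, by (G3), was covered by all earlier probes. We now consider the three cases.

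- In Case I, (2) and Lemma A.2 give $(\sum_{j<i}(\mathbb E_{\rho_j}e_i)^2)^{1/2}\le\tau/2+\tau/4$. So $\rho_1,\dots,\rho_{d+1}$ is $\tau$-independent, contradicting $d_k\le d$.
- In Case II, Lemma A.3 gives $\sum_{j<i}(\mathbb E_{\rho_j}e_i)^2\le\tau^2$, with the same contradiction.
- In Case III, Lemma A.3 and Cauchy–Schwarz give $\sum_{j<i}\mathbb E_{\rho_j}|e_i|\le\tau\sqrt{D\beta/\Lambda}=\tau/(4L)$. Lemma B.3 yields $D+1\le2Ld=D$, a contradiction. ∎

## C Regret Aggregation

**Lemma C.1 (Cost of screening and probing).** At a node of scale $\Delta$, the screen has total shortfall at most $4L\iota^2/\Delta$. A probe has total shortfall at most $9LBn_0$.

*Proof.* Level $\gamma$ makes at most $2\gamma\iota/\Gamma$ calls to Test, each costing at most $32\iota/\gamma$. There are at most $L$ levels and $\Gamma\ge16\Delta$, which gives the first claim.

For the second claim, we show that each probing episode has shortfall at most $9L\Gamma$. This is trivial if $\Gamma\ge1$. Otherwise all calls in the screen passed. By Lemma B.1 and (G4), every level $\gamma$ then has
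$$
p\{g:\mathrm{sh}(\pi\circ_hg)\ge4\gamma\}\le\Gamma/\gamma.
$$
Every $y\le1$ satisfies $y\le4\Gamma+\sum_\gamma4\gamma\,\mathbf 1\{y\ge4\gamma\}$, where the sum is over the levels. Therefore
$$
\mathbb E_{g\sim p}\,\mathrm{sh}(\pi\circ_hg)\le4\Gamma+4L\Gamma\le8L\Gamma.
$$
The uniform action adds at most $\mu\le\Gamma$. Finally, $n\Gamma=Bn_0$. ∎

**Proof of Theorem 3.1.** By Lemma B.4, $U\ge J^\star-\omega$ in every round. The regret is thus at most the total shortfall plus $\omega T\le1$.

Consider one round, excluding any final commitment. Step 1 costs at most $32\iota/\epsilon$. At a node of scale $\Delta$, Steps 2 and 3 cost at most $2n\cdot8\Delta=16n_0/\Delta$. The scales of successive nodes are at least $\epsilon$ and grow by a factor of at least $16$, so their reciprocals sum to at most $2/\epsilon$. With Lemma C.1, the round costs at most
$$
\frac{32\iota+32n_0+8L\iota^2}{\epsilon}+9LBn_0\le14L\iota Bn_0,
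$$
where we used $1/\epsilon\le B/16$ and $1\le\iota\le n_0$. The same bound applies to a round cut off at episode $T$.

Every round except the last completes a probe. By Lemma B.4, there are at most $DHL+1\le2DHL$ rounds. The commitment costs at most $4\epsilon T$ by Lemma B.1. Hence
$$
\mathrm{Reg}(T)\le28L^2\iota NB+4\epsilon T+1.
$$
We have $\alpha_k=m/(2m-1)$ and $B\le16\epsilon^{-m/(m-1)}$. The choice of $\epsilon$ therefore gives
$$
NB\le16N^{1-\alpha_k}T^{\alpha_k},\qquad\epsilon T\le2N^{1-\alpha_k}T^{\alpha_k}.
$$
Substituting these bounds proves the theorem. ∎

**Proof of Corollary 3.2.** We have $0<\alpha_k-\frac12\le2^{-k-2}$. For the stated $k$, this gives $N^{1-\alpha_k}T^{\alpha_k}\le2^{1/4}\sqrt{NT}$. Substitute $N=DHn_0$, and recall that $d_k=d_0$ for product classes. ∎

## D Proof of the Lower Bound

In this appendix we use the rewards before division by $k+2$.

**Lemma D.1 (Structure of the family).** In every model $M_{\theta^\star}$, each matrix $(\mathcal E_h(\pi,f))_{\pi\in\Pi_k,f\in\mathcal F}$ has rank at most one, and $d_k\le1$.

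*Proof.* We first determine the greedy policy of $f^\theta$. We claim that the optimal value of $M_\theta$ at the start of level $j$ is $o_j+\frac12+\eta_j$. This is clear for $j=k+1$. If it holds for $j+1$, then the best crossing action at gate $j$ is $b=\langle x,\theta\rangle\bmod2$, with value
$$
\bigl(\tfrac12+\eta_j\bigr)+\bigl(o_{j+1}+\tfrac12+\eta_{j+1}\bigr)=o_j+\tfrac12+\tfrac12\eta_j.
$$
This lies strictly between the values of exiting with a wrong word and with the right word, which proves the claim. So from the start of any level, $\pi_{f^\theta}$ writes $\theta$ and exits. At a gate with $j\le k$ and $w\ne\theta$, it crosses with $b=\langle x,\theta\rangle\bmod2$.

A policy that uses one hypothesis throughout a level exits at that level. Reaching level $k+1$ thus requires a switch inside each of the levels $0,\dots,k$, and no policy in $\Pi_k$ does so. Moreover, for $\pi\in\Pi_k$ the words written and the decisions to exit do not depend on the vectors $x$. Hence the probability $a_j(\pi)$ of reaching gate $j$ is $0$ or $1$.

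All models have the same transitions. So $e_{f^\theta,h}(s)$ is the difference between the mean rewards of $M_\theta$ and $M_{\theta^\star}$ at $(s,\pi_{f^\theta,h}(s))$. It vanishes outside gates, and it vanishes everywhere if $\theta=\theta^\star$. For $\theta\ne\theta^\star$ and $j\le k$,
$$
e_{f^\theta,h}(j,w,x)=\begin{cases}\eta_j,&w=\theta,\\ \eta_j\bigl(1-(-1)^{\langle x,\theta+\theta^\star\rangle}\bigr),&w\ne\theta.\end{cases}\tag{5}
$$
Both expressions have mean $\eta_j$ over $x$. At the step of gate $j$, every $\pi\in\Pi_k$ therefore has
$$
\mathcal E_h(\pi,f^\theta)=a_j(\pi)\,\eta_j\,\mathbf 1\{\theta\ne\theta^\star\}.
$$
This also holds for $j=k+1$, where $a_j(\pi)=0$. The rank is thus at most one.

The first element of a $\tau$-independent sequence must have $a_j=1$, and we must have $\eta_j>\tau$. Every wrong hypothesis then has error above $\tau$ on that element, so there is no second element. ∎

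**Lemma D.2 (Cost of information).** For every algorithm, the expected regret in some $M_\theta$ is at least $R/64$.

*Proof.* Fix $\theta$. Call an exit with word $\theta$ a *hit*. Assign a *charge* of $\eta_{i+1}$ to each crossing of gate $i$. Define the *loss* of an episode as $J^\star$ minus the sum of the mean rewards along its trajectory. The expected total loss equals the expected regret.

In $M_\theta$ we have $J^\star=o_0+\frac12+\eta_0$, and a crossing of gate $i$ has mean reward at most $\frac12+\eta_i$. An episode that exits at level $j$ thus has loss at least
$$
\eta_0+\sum_{i<j}\bigl(\eta_{i+1}-\tfrac12\eta_i\bigr)-\eta_j\mathbf 1\{\text{hit}\}.
$$
This is nonnegative by telescoping. Without a hit, it is at least $\eta_0$ plus half of the episode's charge, because $\eta_i\le\eta_{i+1}$.

Stop the interaction at the first of the following events:

- (a) the learner chooses an action that is a hit;
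- (b) it chooses a crossing that takes the total charge above $R/8$;
- (c) episode $T$ ends.

In (a) and (b), stop before the reward is revealed. Let $E_\theta$ be the event that the stop is of type (a).

Let $M_\varnothing$ be the model in which all the Bernoulli variables have mean $\frac12$. Before the stop, only crossing rewards have different laws under $M_\varnothing$ and $M_\theta$. By (4), a crossing of gate $i$ contributes relative entropy
$$
-\tfrac12\ln(1-4\eta_i^2)\le4\eta_i^2=\eta_{i+1}/R.
$$
By the chain rule, the stopped transcripts have relative entropy at most $1/8$. Pinsker's inequality gives $\Pr_\theta(E_\theta)\le\Pr_\varnothing(E_\theta)+\frac14$.

Each episode has exactly one exit word, so $\sum_\theta\Pr_\varnothing(E_\theta)\le T$. Since $2^\ell\ge4T$, some $\theta$ has $\Pr_\varnothing(E_\theta)\le\frac14$. In this $M_\theta$, the stop is of type (b) or (c) with probability at least $\frac12$.

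In case (c) there is no hit, and the total loss is at least $T\eta_0=R/4$. In case (b), the current episode contributes a charge of at most $(k+1)/4\le R/16$, because $R\ge\sqrt T\ge4(k+1)$. The earlier episodes then have no hit and carry a charge above $R/16$, so their loss is at least $R/32$. All losses are nonnegative, so the expected regret is at least $R/64$. ∎

**Proof of Theorem 4.1.** Combine Lemmas D.1 and D.2, and divide the rewards by $k+2$. ∎

**Proof of Corollary 4.2.** The upper bounds follow from Theorem 3.1 with $\delta=1/T$.

For fixed $k$, every polynomial factor is polylogarithmic in $T$ on the hard family. Theorem 4.1 therefore excludes every exponent below $\alpha_k$.

For $k=0$, the matrices in Lemma D.1 are those that define the V-type Bellman rank. The quantity in (5) also equals the total variation distance between the two models' laws of reward and next state, at the action chosen by $f^\theta$. So the total-variation model-misfit matrix of [16] is a constant multiple of the Bellman error matrix, and the witness rank is one.

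Finally, suppose $k\le\log_2\log_2T$. Polynomial factors are again polylogarithmic on the hard family, and $\alpha_k-\frac12\ge2^{-k-3}$. A $\sqrt T$ guarantee thus forces $2^{-k-3}\log T=O(\log\log T)$. This gives $k\ge(1-o(1))\log_2\log_2T$. ∎
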